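# The Reach of a Single Time-Varying Price in Strongly Monotone Game Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which outcomes a designer can maintain in a game of $N\ge2$ players when the pricing functions are fixed and only one common scalar price is varied in time. The players follow projected gradient dynamics on a compact convex set, and the game is assumed to be smooth and strongly monotone at every nonnegative price. A target is called sustainable if the long-run mean squared distance to it can be made arbitrarily small, with no upper bound imposed on the price.

The sustainable targets are shown to be exactly the constant-price equilibria together with the equilibria of finitely many auxiliary games that have $k$ constant prices. Here, $k$ is the number of rationally independent frequencies in the recurrent motion generated by the pricing functions. Consequently, the sustainable set has dimension at most $\lfloor N/2\rfloor$. Budget-balanced bilinear pricing attains this bound whenever the unpriced equilibrium is interior, while own-action and anonymous pricing sustain no target outside the closure of the constant-price curve. A randomized feedback mechanism maintains any given sustainable target without knowing the utilities. For badly approximable frequencies and regular targets off that curve, the least mean squared error under a price cap $A$ is of order $A^{-2/(k+2)}$.

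## I. Introduction

Pricing is a standard tool for moving the Nash equilibrium (NE) of a game to a desired point. Alpcan, Pavel and Stefanovic [1] study costs $\alpha_ip_i(x)-U_i(x)$ in a class $\mathcal G2$ of strongly monotone games. They place the equilibrium by giving each of the $N$ players a price $\alpha_i$, and note that equal prices do not suffice in general. They also treat gradient play as a control system, again with $N$ inputs. These two observations suggest a question: *how much control does one price retain if it may vary in time?* A constant price traces out only a curve of equilibria. A varying price might keep the players, for most of the time, near points far from this curve.

Later work on incentive design typically adjusts separate incentives for each player [2]–[4]. This includes budget-balanced mechanisms for gradient play [5] and the steering of no-regret learners [6]. Zhang, Du and Dong [7] use Lie brackets to steer several learners with a shared input. Their results concern reaching a state once, rather than maintaining it.

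Two other lines of work are mathematically closer. Attouch and Czarnecki [8] and Attouch, Cabot and Czarnecki [9] study $\dot x+Ax+\beta(t)Bx\ni0$ for monotone operators $A$ and $B$. Under an integral condition on $\beta$, they prove that time averages converge to an equilibrium of $A$ on the zero set of $B$. In the present setting this identifies one point, and it does not describe what arbitrary inputs achieve. In geometric control, it is classical that an unbounded input makes the closure of its flow available at negligible cost in time [10]. Fast rotations are used for stabilization in [11], and stabilizable states under prescribed compact linear group actions are studied in [12]. The pulses used below borrow this idea. Here, however, no group is prescribed: the pricing functions are nonlinear, their flow is in general irreversible, and the actions are constrained.

The **main contribution** of this paper is an exact description of the targets that one unbounded nonnegative price can sustain on time average. It holds for all smooth pricing functions that keep the game strongly monotone at every price level, and includes boundary targets. The pricing functions and the action set determine an integer $k\le\lfloor N/2\rfloor$, and the varying price acts as $k$ independent constant prices on certain convex sets of actions. In particular, **one price can never independently position more than half of the players**. If the unpriced equilibrium is interior, suitable pricing functions let it position any chosen $\lfloor N/2\rfloor$ of them locally. The integer $k$ is arithmetic in nature. For a nearest-neighbor transfer on a ring it equals $\varphi(N)/2$, where $\varphi$ is Euler's function.

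As an **additional contribution**, two restrictions on the designer are analyzed. Ignorance of the utilities does not shrink the sustainable set if actions are observed and randomization is allowed. The effect of a price cap is determined up to constant factors, under a Diophantine condition on the frequencies and a regularity condition on the target.

Section II gives the model. Section III constructs the auxiliary static games, and Section IV proves that they describe the dynamic problem. Section V treats information and price constraints, and Section VI concludes. Two lemmas of a classical nature are proved in the Appendix.

## II. Game Model and Problem Formulation

Consider $N\ge2$ price-taking players with scalar actions, an action profile $x\in\Omega\subset\mathbb R^N$, and costs
$$J_i(\alpha,x)=\alpha\,p_i(x)-U_i(x),\qquad \alpha\ge0. \tag{1}$$
The pricing functions $p_i$ may differ between players, but they are fixed before the target is chosen. Define the pseudo-gradients $F$ and $M$ by
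$$F_i:=-\partial U_i/\partial x_i,\qquad M_i:=\partial p_i/\partial x_i .$$
The following assumptions hold throughout.

**Assumption 1.** The set $\Omega$ is compact and convex with nonempty interior. All $U_i$ and $p_i$ are twice continuously differentiable near $\Omega$.

**Assumption 2.** For every $\alpha\ge0$, the Jacobian $Q=DF+\alpha DM$ satisfies $Q+Q^T>0$ on $\Omega$.

Assumption 2 imposes the definiteness condition of the class $\mathcal G2$ at every price. Taking $\alpha=0$ and $\alpha\to\infty$ shows that it is equivalent to
$$\langle F(x)-F(y),x-y\rangle\ge\mu|x-y|^2,\qquad \langle M(x)-M(y),x-y\rangle\ge0$$
on $\Omega$, for some $\mu>0$. Let $B$ bound $|F|$ and $|M|$ on $\Omega$, and let $\Delta$ be the diameter of $\Omega$. The letter $C$ denotes positive constants depending only on the game and the target.

For a continuous $\mu$-strongly monotone map $q$ and a nonempty closed convex set $Z\subset\Omega$, let $\operatorname{Eq}(q,Z)$ be the unique $x\in Z$ such that
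$$\langle q(x),w-x\rangle\ge0\qquad\forall w\in Z. \tag{2}$$
Adding the inequalities for two such maps gives
$$\mu\,|\operatorname{Eq}(q,Z)-\operatorname{Eq}(q',Z)|\le\max_Z|q-q'|. \tag{3}$$
The **game mapping** is $\mathcal T(\alpha):=\operatorname{Eq}(F+\alpha M,\Omega)$. It gives the unique NE if $\Omega$ is a product of intervals, and Rosen's normalized equilibrium with equal weights [13] if the constraints are coupled.

A **schedule** is a piecewise constant function $\alpha:[0,\infty)\to[0,\infty)$ with finitely many jumps on bounded intervals. The players follow the gradient dynamics of [1], projected onto $\Omega$:
$$\dot x\in-F(x)-\alpha(t)M(x)-\mathcal N_\Omega(x), \tag{4}$$
where $\mathcal N_\Omega$ is the normal cone. The **price flow** $S_s:\Omega\to\Omega$, $s\ge0$, is the solution map of $\dot y\in-M(y)-\mathcal N_\Omega(y)$. Both inclusions are governed by maximal monotone operators and have unique locally Lipschitz solutions [14]. Each $S_s$ is nonexpansive. Two solutions of (4) under the same schedule approach each other at least as fast as $e^{-\mu t}$.

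A few estimates will be used repeatedly. By the definition of $\mathcal N_\Omega$,
$$\frac{d}{dt}\tfrac12|x-w|^2\le\langle F(x)+\alpha M(x),w-x\rangle\qquad\forall w\in\Omega \tag{5}$$
almost everywhere. The price flow satisfies the same inequality with $F=0$ and $\alpha=1$. Next, fix $t$ and $z\in\Omega$, and put $a(u):=\int_t^u\alpha$ and $y(u):=S_{a(u)}z$ for $u\ge t$. Then $y$ solves (4) with $F$ removed, so monotonicity gives
$$\frac{d}{du}\tfrac12|x-y|^2\le\langle F(x),y-x\rangle. \tag{6}$$
Integrating (6), and (5) with $w=x(t)$, yields
$$|x(u)-S_{a(u)}z|\le|x(t)-z|+B(u-t),\qquad |x(u)-x(t)|\le B\big(u-t+a(u)\big). \tag{7}$$

The **loss** of a schedule at a target $\hat x\in\Omega$ is
$$\ell:=\limsup_{t\to\infty}\frac1t\int_0^t|x(u)-\hat x|^2\,du. \tag{8}$$
It does not depend on $x(0)$. The target is **sustainable** if the infimum of $\ell$ over all schedules is zero. Large excursions are thus permitted, provided that they occupy a small fraction of the time. The set $\Sigma$ of sustainable targets is closed by the triangle inequality, and it contains every $\mathcal T(\alpha)$.

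This notion is the relevant one for long-run efficiency. Suppose that the welfare $\mathcal U:=\sum_iU_i$ has a unique maximizer $\hat x$. Then $\mathcal U(\hat x)-\mathcal U(x)$ and $|x-\hat x|^2$ are continuous nonnegative functions on a compact set with the same zero. Hence, the average welfare loss can be made arbitrarily small exactly when $\hat x\in\Sigma$.

**Problem 1.** What is the set $\Sigma$, and how large can it be made by the choice of pricing functions?

## III. Static Design with Virtual Prices

The answer is expressed through the recurrent motion of the price flow. Let $R$ be the set of $x\in\Omega$ such that $S_{s_n}x\to x$ for some sequence $s_n\to\infty$. The next lemma is a finite-dimensional form of the structure theory of Dafermos and Slemrod [15]. It is proved in the Appendix.

**Lemma 1.** *The set $R$ is nonempty, compact, convex, and invariant under the price flow. Along some sequence $s_n\to\infty$, the maps $S_{s_n}$ converge uniformly to a nonexpansive retraction $P:\Omega\to R$. There are a point $c\in R$ and a skew-symmetric matrix $K$, vanishing on $(R-c)^\perp$, such that*
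$$S_sx=c+e^{-sK}(x-c)\qquad\forall x\in R,\ s\ge0. \tag{9}$$

Any rest point of the price flow can serve as $c$. Coordinates are translated so that $c=0$ unless $c$ is displayed.

The space $\mathbb R^N$ splits orthogonally into $\ker K$ and at most $\lfloor N/2\rfloor$ planes, which $e^{-sK}$ rotates with nonzero frequencies $\nu_1,\nu_2,\dots$. By Kronecker's theorem,
$$G:=\overline{\{e^{-sK}:s\ge0\}}$$
is a torus of dimension
$$k:=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{\nu_1,\nu_2,\dots\}\le\lfloor N/2\rfloor .$$
Call $k$ the **frequency rank**. It depends on $\Omega$ and $p$, but not on the utilities. The Lie algebra $\mathfrak g$ of $G$ is a $k$-dimensional space of skew-symmetric matrices.

For $L\in\mathfrak g$, consider the auxiliary game with costs
$$x_i\,(Lx)_i-U_i(x). \tag{10}$$
Its charges sum to zero, and its pseudo-gradient $F+L$ is $\mu$-strongly monotone. The $k$ coordinates of $L$ are **virtual prices**, which may have either sign.

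For $x\in R$, define
$$H_x:=\{g\in G:gx=x\},\qquad R_x:=\{w\in R:gw=w\ \ \forall g\in H_x\}.$$
The set $R_x$ is compact and convex. It equals $R$ when $x$ has a nonzero component in every rotation plane. The set of **virtual equilibria** is
$$\mathcal E:=\{x\in R:\ x=\operatorname{Eq}(F+L,R_x)\text{ for some }L\in\mathfrak g\}. \tag{11}$$

**Proposition 1.** *The family $\mathcal Z:=\{R_x:x\in R\}$ is finite, and*
$$\mathcal E=\bigcup_{Z\in\mathcal Z}\{\operatorname{Eq}(F+L,Z):L\in\mathfrak g\}.$$
*In particular, $\mathcal E$ has Hausdorff dimension at most $k$.*

*Proof.* An element of $G$ fixes $x$ exactly when it is the identity on every plane in which $x$ has a nonzero component. Hence, there are finitely many groups $H_x$.

The inclusion $\subset$ holds by definition. Conversely, let $y=\operatorname{Eq}(F+L,R_x)$. Then $H_x\subset H_y$, so $y\in R_y\subset R_x$, and therefore $y=\operatorname{Eq}(F+L,R_y)$. By (3), each set in the union is a Lipschitz image of $\mathfrak g$. ∎

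For the most common pricing functions there are no virtual prices.

**Proposition 2.** *The frequency rank is zero in each of the following cases.*

1. *$M$ is a gradient. This holds if each $p_i$ depends only on $x_i$, or if all $p_i$ are equal.*
2. *The pricing is anonymous, in the sense that $\pi\Omega=\Omega$ and $M(\pi x)=\pi M(x)$ for every permutation matrix $\pi$.*

*Proof.* Let $M=\nabla\Phi$, and write the price flow as $\dot y=-M(y)-n$ with $n\in\mathcal N_\Omega(y)$. Almost everywhere $\langle n,\dot y\rangle=0$, because $s'\mapsto\langle n(s),y(s')\rangle$ is maximal at $s'=s$. Thus $\frac{d}{ds}\Phi(y)=-|\dot y|^2$. Every recurrent point is therefore at rest, and $K=0$.

In the second case, the price flow commutes with all permutations. Hence $R$ is permutation invariant, and its centroid, taken as $c$, is fixed by them. By (9), $K$ commutes with all permutation matrices, so its off-diagonal entries are equal. Skew symmetry forces $K=0$. ∎

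## IV. Dynamic Control with a Single Price

### A. A Nearest-Point Criterion

Let $O(z):=\overline{\{S_sz:s\ge0\}}$. By (7), a short and high price pulse moves the players from $z$ to nearly any point of $O(z)$. It is natural to aim for a point nearest to the target. The first theorem shows that this greedy rule, with suitable tie-breaking, succeeds whenever any rule does.

**Theorem IV.1.** *A target $\hat x$ is sustainable if and only if, for every $z\in\Omega$, some point $y$ of $O(z)$ nearest to $\hat x$ satisfies*
$$\langle F(\hat x),y-\hat x\rangle\ge0. \tag{12}$$

*Proof.* For **necessity**, suppose that (12) fails at all nearest points of some $Y=O(z)$. By compactness, there are $\eta,r>0$ such that $\langle F(x),y-x\rangle\le-\eta$ whenever $|x-\hat x|\le r$ and $y$ is a point of $Y$ nearest to $x$.

Define $V(x):=\frac12\operatorname{dist}(x,Y)^2$ and take any schedule. The set $Y$ is invariant under the price flow. Applying (6) from a point $y\in Y$ nearest to $x(t)$ therefore gives, for almost every $t$,
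$$\frac{d}{dt}V(x(t))\le\langle F(x(t)),y-x(t)\rangle\le-\eta+\frac{\eta+B\Delta}{r^2}\,|x(t)-\hat x|^2 .$$
Since $V$ is bounded, averaging shows that $\ell\ge\eta r^2/(\eta+B\Delta)$ for every schedule.

For **sufficiency**, fix $0<h\le\min\{1,1/(2\mu)\}$ and repeat the following cycle, starting from the current state $x_n$.

1. Choose a point $y_n\in O(x_n)$ nearest to $\hat x$, and $s_n\ge0$ with $|S_{s_n}x_n-y_n|\le h^2$.
2. Charge the price $s_n/h^2$ for a time $h^2$.
3. Charge the price zero for a time $h$, and call the resulting state $x_{n+1}$.

By (7), the state is within $(1+B)h^2$ of $y_n$ after the pulse, and within $Ch$ of $y_n$ throughout the third step. Integrating (5) over that step with $w=\hat x$ gives
$$|x_{n+1}-\hat x|^2\le|y_n-\hat x|^2-2h\langle F(y_n),y_n-\hat x\rangle+Ch^2 .$$
Strong monotonicity and $|y_n-\hat x|\le|x_n-\hat x|$ now yield
$$|x_{n+1}-\hat x|^2\le(1-2\mu h)|x_n-\hat x|^2-2h\langle F(\hat x),y_n-\hat x\rangle+Ch^2. \tag{13}$$
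If every $y_n$ is chosen to satisfy (12), then $\limsup_n|x_n-\hat x|^2\le Ch$. During the third step the state is within $Bh$ of $x_{n+1}$, and the pulses occupy a fraction at most $h$ of the time. Hence $\ell\le Ch$. ∎

### B. The Sustainable Set

The following lemma describes a short interval at both ends of which the players are close to the target.

**Lemma 2.** *Let $0<\varepsilon\le h\le1$. Suppose that $x(t)$ and $x(t+h)$ are within $\varepsilon$ of $\hat x$, and let $a:=\int_t^{t+h}\alpha$. Then*
$$|S_a\hat x-\hat x|\le(2+B)h. \tag{14}$$
*If moreover $a\le bh$, then*
$$\Big\langle F(\hat x)+\frac ahM(\hat x),\,w-\hat x\Big\rangle\ge-C_b\Big(\frac\varepsilon h+h\Big)\qquad\forall w\in\Omega, \tag{15}$$
*where $C_b$ depends only on $b$ and the game.*

*Proof.* Inequality (14) follows from (7) with $z=\hat x$. Integrating (5) gives
$$\int_t^{t+h}\langle F(x)+\alpha M(x),w-x\rangle\,du\ge-2\Delta\varepsilon .$$
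If $a\le bh$, then $|x-\hat x|\le(1+B+Bb)h$ on the interval, by (7). Since $F$ and $M$ are Lipschitz, replacing $x$ by $\hat x$ changes the integral by at most $C_bh^2$. Division by $h$ proves (15). ∎

The main result can now be stated.

**Theorem IV.2.** *Under Assumptions 1 and 2,*
$$\Sigma=\mathcal T([0,\infty))\ \cup\ \mathcal E,\qquad\text{and}\qquad\Sigma\cap R=\mathcal E .$$

*Proof.* For $z\in R$, Lemma 1 gives $O(z)=Gz$. If $y$ is a point of $Gz$ nearest to $\hat x$, then $|e^{tL}y-\hat x|^2$ is stationary at $t=0$ for each $L\in\mathfrak g$. By skew symmetry, this means
$$\langle L\hat x,y-\hat x\rangle=0\qquad\forall L\in\mathfrak g. \tag{16}$$

**Step 1: virtual equilibria are sustainable.** Let $\hat x=\operatorname{Eq}(F+L,R_{\hat x})$ and $z\in\Omega$. The set $O(z)$ is closed and invariant and contains $Pz$, so it contains $GPz$. The map $P$ commutes with the price flow, and hence sends $O(z)$ into $GPz$. It is also nonexpansive and fixes $\hat x$. Thus, a point $y$ of $GPz$ nearest to $\hat x$ is nearest in all of $O(z)$.

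Every $\gamma y$ with $\gamma\in H_{\hat x}$ is another nearest point of $GPz$, and satisfies (16). The average $\bar y:=\int\gamma y\,d\gamma$ with respect to Haar probability measure on $H_{\hat x}$ lies in $R$, by convexity, and is fixed by $H_{\hat x}$. Hence $\bar y\in R_{\hat x}$, and
$$\int\langle F(\hat x),\gamma y-\hat x\rangle\,d\gamma=\langle F(\hat x)+L\hat x,\bar y-\hat x\rangle\ge0. \tag{17}$$
Some $\gamma y$ therefore satisfies (12), and Theorem IV.1 applies.

**Step 2: sustainable points of $R$ are virtual equilibria.** Let $\hat x\in\Sigma\cap R$. Choose $L\in\mathfrak g$ such that $v:=F(\hat x)+L\hat x$ is orthogonal to the subspace $\mathfrak g\hat x$. Fix $w\in R_{\hat x}$, and put $z_\tau:=\hat x+\tau(w-\hat x)\in R$ for $0<\tau\le1$. Theorem IV.1 and (16) provide a nearest point $g_\tau z_\tau$ of $Gz_\tau$ with
$$0\le\langle v,g_\tau z_\tau-\hat x\rangle=\langle v,g_\tau\hat x-\hat x\rangle+\tau\langle v,g_\tau(w-\hat x)\rangle. \tag{18}$$

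Since $|g_\tau z_\tau-\hat x|\le|z_\tau-\hat x|\le\tau\Delta$, it follows that $|g_\tau\hat x-\hat x|\le2\tau\Delta$. The orbit $G\hat x$ is a compact embedded smooth manifold, and $v$ is normal to it at $\hat x$. The first term on the right of (18) is therefore $O(\tau^2)$.

Along a sequence $\tau\to0$, the matrices $g_\tau$ converge to an element of $H_{\hat x}$, which fixes both $w$ and $\hat x$. Dividing (18) by $\tau$ and passing to the limit gives $\langle v,w-\hat x\rangle\ge0$. Thus $\hat x\in\mathcal E$.

**Step 3: other sustainable points are constant-price equilibria.** Let $\hat x\in\Sigma\setminus R$. Then
$$\kappa:=\inf_{s\ge1}|S_s\hat x-\hat x|>0,$$
since otherwise $\hat x$ would be periodic or recurrent. For $0<s<1$ and $m=\lceil1/s\rceil\le2/s$, nonexpansiveness gives $\kappa\le|S_{ms}\hat x-\hat x|\le m|S_s\hat x-\hat x|$. Hence
$$|S_s\hat x-\hat x|\ge\tfrac\kappa2\min\{s,1\}\qquad\forall s\ge0. \tag{19}$$

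For small $h$, take a schedule with $\ell<h^4/4$. The times at which $|x(t)-\hat x|>h^2$ have upper density at most $1/4$. Lemma 2 therefore applies at some $t$ with $\varepsilon=h^2$. By (14) and (19), $a\le bh$ with $b:=2(2+B)/\kappa$.

Let $h\to0$ along a sequence for which $a/h\to\beta\in[0,b]$. Then (15) becomes (2) for $F+\beta M$ on $\Omega$, so $\hat x=\mathcal T(\beta)$. Since every $\mathcal T(\alpha)$ is sustainable, the proof is complete. ∎

**Corollary 1.** *If $k=0$, and in particular in both cases of Proposition 2, then $\Sigma$ consists of the curve $\mathcal T([0,\infty))$ and its limit as $\alpha\to\infty$.*

*Proof.* Here $\mathcal E$ is the single point $\operatorname{Eq}(F,R)$. Any cluster point $x$ of $\mathcal T(\alpha)$ as $\alpha\to\infty$ satisfies $\langle M(x),w-x\rangle\ge0$ on $\Omega$, so it is a rest point of the price flow. Since $\Sigma$ is closed, $x\in\Sigma\cap R=\mathcal E$. ∎

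This limit is the point selected in [8], [9]. All the specific pricing functions used in [1] belong to the first case of Proposition 2.

### C. The Number of Players That Can Be Controlled

Say that the price **controls** a set $\mathcal I$ of players if the projection of $\Sigma$ onto their coordinates has nonempty interior. Their actions can then be prescribed independently within an open set.

**Theorem IV.3.**

1. *Under Assumptions 1 and 2, $\Sigma$ has Hausdorff dimension at most $\max\{1,k\}\le\lfloor N/2\rfloor$. No set of more than $\lfloor N/2\rfloor$ players is controlled.*
2. *Suppose that the unpriced equilibrium $x^0:=\operatorname{Eq}(F,\Omega)$ is interior, and let $\mathcal I$ be any set of $\lfloor N/2\rfloor$ players. There are bilinear pricing functions, centered near $x^0$ and satisfying Assumption 2 and $\sum_ip_i\equiv0$, for which the price controls $\mathcal I$.*

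*Proof.* The first part follows from Theorem IV.2 and Proposition 1, because $\mathcal T$ is Lipschitz by (3).

For the second, put $m:=\lfloor N/2\rfloor$ and relabel so that $\mathcal I=\{1,\dots,m\}$. Let $c:=x^0-\rho\sum_{i\le m}e_{i+m}$, where $e_j$ are the coordinate vectors. For small $\rho>0$, some ball centered at $c$ lies in $\Omega$ and contains $x^0$ in its interior. Take rationally independent numbers $\nu_1,\dots,\nu_m$ and define
$$p_i(x):=\nu_i(x_i-c_i)(x_{i+m}-c_{i+m}),\qquad p_{i+m}:=-p_i\qquad(i\le m), \tag{20}$$
with $p_N:=0$ if $N$ is odd.

For $\lambda\in\mathbb R^m$, write $L_\lambda:=\sum_i\lambda_i(e_ie_{i+m}^T-e_{i+m}e_i^T)$. Then $M(x)=L_\nu(x-c)$ is monotone. The price flow rotates the ball, so the ball lies in $R$ and $K=L_\nu$. Rational independence gives $\mathfrak g=\{L_\lambda:\lambda\in\mathbb R^m\}$.

Since $F(x^0)=0$ and $Q:=DF(x^0)$ is invertible, the equation
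$$F(x)+L_\lambda(x-c)=0$$
has a continuously differentiable solution $x(\lambda)$ near $\lambda=0$, with $x(0)=x^0$. These points lie in the ball, and hence in $\mathcal E$. Differentiation gives
$$\frac{\partial x}{\partial\lambda_i}(0)=-\rho\,Q^{-1}e_i .$$
The symmetric part of $Q^{-1}$ is positive definite, so its $\mathcal I\times\mathcal I$ block is invertible. By the inverse function theorem, the first $m$ coordinates of $x(\lambda)$ cover an open set. ∎

*Remark 1.* Adding to each $U_i$ a linear function of the other players' actions leaves $\Sigma$ unchanged. It replaces $\mathcal U$ by $\mathcal U+\langle\xi,\cdot\rangle$, where $\xi\in\mathbb R^N$ is arbitrary. An interior social optimum can then be sustainable only if $\xi\in-\nabla\mathcal U(\Sigma)$, which is a null set. Thus, for fixed pricing functions and almost every such externality, no interior social optimum is sustainable.

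### Example 1

Let $N=2m$ and $\Omega=[-2,2]^N$, and let $U_i$ be $-\frac12(x_i-1)^2$ plus any smooth function of the other actions. Use (20) with $c=0$.

The set $R$ is the product of the $m$ discs of radius $2$, since this is the largest $G$-invariant subset of $\Omega$. The members of $\mathcal Z$ are obtained by setting some pairs $(x_i,x_{i+m})$ to zero. On each remaining pair, the virtual equilibrium is
$$(x_i,x_{i+m})=\frac{(1-\lambda_i,\ 1+\lambda_i)}{1+\lambda_i^2}.$$
Therefore $\Sigma$ is exactly the $m$-dimensional torus
$$\{x:\ x_i^2+x_{i+m}^2=x_i+x_{i+m},\ \ i=1,\dots,m\}.$$
Constant prices reach only the curve $\lambda=\alpha\nu$ on it.

As a special case, take $N=4$ and $\nu=(1,\sqrt2)$. Let the only externalities be a term $-x_1$ in $U_2$ and a term $-x_4$ in $U_3$. Up to a constant, the welfare is $-\frac12|x-\hat x|^2$ with $\hat x=(0,1,1,0)$. This point corresponds to $\lambda=(1,-1)$ and is sustainable. Every constant price has $\lambda_2\ge0$ and loses at least $1/2$ in welfare, because
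$$(x_2-1)^2+x_4^2=1+\frac{2\lambda_2}{1+\lambda_2^2}\ge1 .$$

High prices do not cause high net payments in this example. Trajectories starting in $R$ stay there, and (4) gives
$$\alpha\,p_i(x)=x_i(1-x_i)-\tfrac{d}{dt}\big(x_i^2/2\big).$$
Each player's net payment up to time $t$ is thus at most $C(1+t)$ in absolute value, uniformly over all schedules.

### Example 2

Irrational coefficients are not needed to obtain many virtual prices. Place $N\ge3$ players on a ring, let $\Omega$ contain a ball centered at the origin, and set
$$p_i(x):=x_i\,(x_{i+1}-x_{i-1}),\qquad i\in\mathbb Z/N\mathbb Z .$$
These transfers sum to zero. The map $M=K$ is skew-symmetric and circulant, with eigenvalues $\zeta^j-\zeta^{-j}$, where $\zeta$ is a primitive $N$th root of unity.

The rational span of the eigenvalues is the image of the map $u\mapsto u-\bar u$ on $\mathbb Q(\zeta)$. This field has degree $\varphi(N)$, and the kernel is its real subfield, of degree $\varphi(N)/2$. Hence
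$$k=\varphi(N)/2 .$$

Suppose that $x^0$ lies inside the ball and has a nonzero component in every rotation plane. Then $L\mapsto Lx^0$ is injective on $\mathfrak g$, and the implicit function argument above shows that $\Sigma$ has dimension exactly $k$. Rings of $29$, $30$ and $31$ players thus give dimensions $14$, $4$ and $15$.

If $N$ is an odd prime, a dimension count shows that $\mathfrak g$ consists of all skew-symmetric circulant matrices. One price on nearest-neighbor transfers then emulates a separate price for transfers at every distance.

## V. Game Design under Information and Price Constraints

### A. Unknown Utilities

The cycle in the proof of Theorem IV.1 uses the utilities only to break ties between nearest points. This dependence can be removed. Suppose that the designer knows $\Omega$, $p$ and $\hat x$, observes $x_n$, and chooses $y_n$ as follows, using measurable selections.

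- If $\hat x\notin R$, take any point of $O(x_n)$ nearest to $\hat x$.
- If $\hat x\in R$, take a point of $GPx_n$ nearest to $\hat x$, and apply to it an independent Haar-distributed element of $H_{\hat x}$.

**Theorem V.1.** *For all utilities that satisfy Assumptions 1 and 2 and make $\hat x$ sustainable, and for $0<h\le\min\{1,1/(2\mu)\}$, this mechanism achieves*
$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\,|x(u)-\hat x|^2\,du\le Ch .$$

*Proof.* By (13) and the averaging argument following it, it suffices to show that $\langle F(\hat x),y_n-\hat x\rangle$ has nonnegative expectation given $x_n$.

If $\hat x\in R$, then $\hat x\in\mathcal E$ by Theorem IV.2. Step 1 of its proof shows that $y_n$ is nearest in $O(x_n)$, and (17) is the required inequality.

If $\hat x\notin R$, then $\hat x=\mathcal T(\beta)$ for some $\beta\ge0$. Since $|S_sy_n-\hat x|\ge|y_n-\hat x|$ for all $s$, integrating (5) for the price flow and letting $s\to0$ gives $\langle M(y_n),y_n-\hat x\rangle\le0$. By (2) and monotonicity,
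$$\langle F(\hat x),y_n-\hat x\rangle\ge-\beta\langle M(\hat x),y_n-\hat x\rangle\ge-\beta\langle M(y_n),y_n-\hat x\rangle\ge0. \qquad ∎$$

### B. Bounded Prices

Let $\ell_A(\hat x)$ be the infimum of the loss over schedules with $\alpha\le A$. Assume $k\ge1$, and identify $G$ with $\mathbb R^k/\mathbb Z^k$, so that $e^{-sK}$ corresponds to $s\omega$ for a vector $\omega$. The frequencies are **badly approximable** if, for some $c_0>0$,
$$|\langle n,\omega\rangle|\ge c_0|n|^{1-k}\qquad\forall n\in\mathbb Z^k\setminus\{0\}. \tag{21}$$
The following facts about filling and return times are known; see [16], [17]. A short proof is included in the Appendix.

**Lemma 3.** *Assume (21).*

1. *For $0<h\le1$, every element of $G$ is within $Ch$, in operator norm, of some $e^{-sK}$ with $0\le s\le Ch^{1-k}$.*
2. *For every $C_1>0$ there is $b>0$ with the following property for all small $h$. If $a\ge0$ and $\|e^{-aK}-I\|\le C_1h$, then $a\le bh$ or $a\ge h^{1-k}/b$.*

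Call a target $\hat x\in R$ **regular** if $H_{\hat x}=\{I\}$ and $F(\hat x)+L\hat x=0$ for some $L\in\mathfrak g$.

**Theorem V.2.** *Let $k\ge1$, assume (21), and let $\hat x\notin\mathcal T([0,\infty))$ be regular. Then*
$$C^{-1}A^{-2/(k+2)}\le\ell_A(\hat x)\le CA^{-2/(k+2)}\qquad\forall A\ge1 .$$

*Proof.* For the **upper bound**, it suffices to consider large $A$. Fix a small $h$ and put $g_0:=I$. By Lemma 3, choose successively $0\le s_n\le Ch^{1-k}$ such that
$$g_{n+1}:=e^{-s_nK}e^{hL}g_n$$
is within $Ch$ of $I$. In cycle $n$, charge zero for a time $h$ and then $s_n/h^3$ for a time $h^3$. Let $x_n$ be the state at the start of the cycle, with $x_0=\hat x$, and put $d_n:=|x_n-g_n\hat x|$.

During the unpriced interval, compare $x$ with the path $r(t):=e^{tL}g_n\hat x\in R$, $0\le t\le h$. This path stays within $Ch$ of $\hat x$, so $|\dot r+F(r)|=|Lr+F(r)|\le Ch$. Consequently,
$$\frac d{dt}\tfrac12|x-r|^2\le-\mu|x-r|^2+Ch\,|x-r| .$$
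Combining this with (7) for the pulse gives $d_{n+1}\le e^{-\mu h}d_n+Ch^2$, and hence $d_n\le Ch$.

The state is therefore within $Ch$ of $\hat x$ outside the pulses, which occupy a fraction at most $h^2$ of the time. Thus $\ell\le Ch^2$, while $\alpha\le Ch^{-(k+2)}$. Taking $h$ to be a suitable multiple of $A^{-1/(k+2)}$ proves the bound.

For the **lower bound**, take a schedule with $\alpha\le A$ and $\ell<\varepsilon^2/4$. Put $h:=\Lambda\varepsilon$, where $\Lambda\ge1$ is fixed below and $\varepsilon$ is small. Call $t$ good if $x(t)$ and $x(t+h)$ are within $\varepsilon$ of $\hat x$. The good times have lower density at least $1/2$.

Fix a good $t$ and let $a:=\int_t^{t+h}\alpha$. Since $H_{\hat x}$ is trivial, $g\mapsto g\hat x$ is a smooth embedding of the compact group $G$, and is bi-Lipschitz. By (14), $\|e^{-aK}-I\|\le Ch$. Lemma 3 then gives
$$a\le bh\qquad\text{or}\qquad a\ge h^{1-k}/b,$$
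with $b$ independent of $\Lambda$ and $\varepsilon$.

Because $\hat x$ is not a constant-price equilibrium, compactness provides $\delta>0$ such that
$$\min_{w\in\Omega}\langle F(\hat x)+\beta M(\hat x),w-\hat x\rangle\le-\delta\qquad\forall\beta\in[0,b].$$
Fix $\Lambda$ with $C_b/\Lambda<\delta/2$. For small $\varepsilon$, (15) excludes the first alternative. Hence $a\ge h^{1-k}/b\ge1/b$.

The target has a component of length $\rho>0$ in some rotation plane, of frequency $\nu\neq0$. Therefore
$$\frac1a\int_0^a|e^{-sK}\hat x-\hat x|^2ds\ge2\rho^2\Big(1-\frac{\sin\nu a}{\nu a}\Big),$$
which is bounded below by a positive constant for $a\ge1/b$. By (7), $x(u)$ is within $(1+B)h$ of $e^{-a(u)K}\hat x$ on $[t,t+h]$. Using $\alpha\le A$ and substituting $ds=\alpha\,du$ yields, for small $\varepsilon$,
$$\int_t^{t+h}|x-\hat x|^2du\ \ge\ \frac1A\int_0^a\Big(\tfrac12|e^{-sK}\hat x-\hat x|^2-(1+B)^2h^2\Big)ds\ \ge\ \frac{h^{1-k}}{CA}.$$

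Averaging over $t$ gives $h\ell\ge h^{1-k}/(CA)$, and so $\varepsilon^{k+2}\ge1/(CA)$. This holds whenever $2\sqrt\ell<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ depends only on the game and the target. Hence $4\ell\ge\min\{\varepsilon_0^2,(CA)^{-2/(k+2)}\}$, as required. ∎

### Example 3

Condition (21) holds if $\omega$ is proportional to a basis of a real number field of degree $k$. Indeed, after rescaling, $\langle n,\omega\rangle$ is a nonzero algebraic integer. Its norm is at least one in absolute value, and its other $k-1$ conjugates are $O(|n|)$.

This covers (20) with $\nu_i=2^{(i-1)/m}$. In the four-player game of Example 1, the least average welfare loss under the cap $A$ is therefore of order $A^{-1/2}$. It also covers Example 2, whose frequencies span a real multiple of the field $\mathbb Q(\cos(2\pi/N))$. For regular targets off the constant-price curve, the loss on the ring is of order $A^{-4/(\varphi(N)+4)}$.

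## VI. Conclusion

The targets that one unbounded price can sustain on time average have been determined for projected gradient play in smooth games that are strongly monotone at every price. Time variation supplies one virtual price for each rationally independent frequency of the recurrent price flow. There are none for own-action or anonymous pricing, and never more than $\lfloor N/2\rfloor$. Under the hypotheses of Theorem V.2, more virtual prices also mean a slower decay of the error as the price cap grows.

Several questions remain. The best attainable welfare when the social optimum is not sustainable has not been determined here. The rate under a cap is left open for frequencies that violate (21). Finally, the pulses rely on myopic players who respond in continuous time, so discrete updates and price-anticipating players require a separate analysis.

## Appendix

*Proof of Lemma 1.* By the Arzelà–Ascoli theorem, there are times $t_n$ such that $S_{t_n}$ converges uniformly and $s_n:=t_{n+1}-t_n\to\infty$. Along a subsequence, $S_{s_n}$ converges uniformly to a nonexpansive map $P$. The sets $S_s\Omega$ are compact and decreasing. Their intersection $R'$ is invariant, and it contains $P(\Omega)$ and all recurrent points.

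If $x\in R'$, write $x=S_{t_n}w_n$. Then
$$S_{s_n}x-x=S_{t_{n+1}}w_n-S_{t_n}w_n\to0 .$$
Thus $R'=R$, and this set is both the range and the fixed-point set of $P$. It is convex, as is the fixed-point set of any nonexpansive map on a convex subset of Euclidean space.

For $x,y\in R$ and $s\ge0$, writing $P=\lim S_{s_n-s}S_s$ gives
$$|x-y|=|Px-Py|\le|S_sx-S_sy|\le|x-y| .$$
Hence $S_s$ is an isometry of the compact set $R$ into itself, and is therefore onto. It preserves convex combinations, so it extends to an affine isometry of the affine hull of $R$ and fixes the centroid $c$. The linear parts form a continuous semigroup of orthogonal maps of $\operatorname{span}(R-c)$. They equal $e^{-sK}$ for a skew-symmetric $K$, which is extended by zero to the orthogonal complement. ∎

*Proof of Lemma 3.* The argument uses Dani's correspondence between bad approximation and bounded families of lattices [16]. The flat metric and the operator norm are equivalent on $G$.

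For $0<h\le1$, let $E_h$ be the linear map of $\mathbb R^k$ that multiplies $\omega$ by $h^{k-1}$ and $\omega^\perp$ by $1/h$. It is symmetric, with determinant one and norm at most $1/h$. By (21), every nonzero $n\in\mathbb Z^k$ satisfies
$$|E_h^{-1}n|\ge\max\Big\{h|n|,\ \frac{c_0}{|\omega|}(h|n|)^{1-k}\Big\}\ge\min\Big\{1,\frac{c_0}{|\omega|}\Big\}.$$
Mahler's theorem [18] states that unimodular lattices whose nonzero vectors are uniformly bounded away from zero form a relatively compact family. The lattices $E_h^{-1}\mathbb Z^k$ form such a family, and hence so do their duals $E_h\mathbb Z^k$. Thus, for some $\rho$ independent of $h$, each $E_h\mathbb Z^k$ has covering radius at most $\rho$ and no nonzero vector shorter than $1/\rho$.

Given $\theta\in\mathbb R^k$, choose $n\in\mathbb Z^k$ such that $E_h(\theta+n)$ is within $\rho$ of $\rho\omega/|\omega|$. Then $\theta+n=s\omega+e$ with $e\perp\omega$, $|e|\le\rho h$ and $0\le s\le2\rho h^{1-k}/|\omega|$. This proves the first part.

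For the second, suppose that $|a\omega-n|\le h/(2\rho)$ with $n\in\mathbb Z^k$. If $n=0$, then $a\le h/(2\rho|\omega|)$. Otherwise,
$$\frac1\rho\le|E_hn|\le a|\omega|h^{k-1}+\frac1{2\rho},$$
so $a\ge h^{1-k}/(2\rho|\omega|)$. Replacing $h$ by a constant multiple completes the proof. ∎
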